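# Strong Convergence of Ritz–Galerkin Approximations to Nonlinear Parabolic Boundary Control Problems — A Proof with One Test Control

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of Tröltzsch's $L_2$ error estimate for semidiscrete approximations of a parabolic boundary control problem with control and state constraints. The reference solution satisfies a linearized Slater condition and a sufficient second order condition, and the approximate problems are restricted to a small ball around it. We keep the original assumptions on approximation errors and Taylor remainders, and the convexity of the discrete control sets that the original proof uses tacitly. One explicit control serves both as a competitor in the discrete problem and as a test direction in the second order condition.

**Key words:** Boundary control, parabolic equation, state constraint, Ritz–Galerkin method, second order condition

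**AMS subject classification:** 49K20, 49M25, 65M60

## 1 Introduction

This paper is concerned with the main result of TRÖLTZSCH [13, Theorem 3]. It states that, near a regular solution satisfying a sufficient second order condition, discretization errors of size $\alpha(h)$ move the optimal control by $O(\sqrt{\alpha(h)})$ in $L_2$.

The proof in [13] follows ALT [1] and bounds the discrete optimal value from above and from below. Each bound has its own construction. The exact control is corrected until it is feasible for the discrete problem. The discrete solution is corrected, by a different amount, until it lies in the linearizing cone. Four lemmas keep track of the resulting errors.

Later work on other semilinear problems starts from quadratic growth of the objective; see NEITZEL, PFEFFERER and RÖSCH [12] and LUDOVICI, NEITZEL and WOLLNER [10]. Feasible controls are then transferred between the two problems in both directions, an idea going back to FALK [8]. That approach admits weaker second order conditions, which we do not treat. For the present theorem it would again need two corrections, and a proof of quadratic growth in addition.

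We use one construction. Let $u^o$ be the exact control, $\bar u$ the Slater control, and $u$ an admissible control close to the discrete solution. We take

$$\tilde u=u^o+\lambda(u-u^o)+\lambda^2(\bar u-u^o),\qquad \lambda=\theta\|u-u^o\|_2,$$

with a small fixed $\theta$. If the error estimate fails, the margin gained from the last term exceeds both the linearization error and the discretization error. Then $\tilde u$ is feasible for the linearized problem, and its discretization is feasible for the discrete problem. It costs almost the same as $u^o$, while $\tilde u-u^o$ points almost along $u-u^o$. One chain of inequalities turns this into a contradiction. No approximation lemma for the linearizing cone, quadratic growth theorem or metric regularity theorem is needed.

The tools are classical. Convex combinations with a Slater point are used in [13]. The expansion of the Lagrange function in two norms is as in MAURER [11], GOLDBERG and TRÖLTZSCH [9], and [13]. Parabolic arcs are familiar in second order theory from BEN-TAL and ZOWE [3] and BONNANS and SHAPIRO [5]. Our contribution is the choice of $\tilde u$ and its double use.

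The *model problem* of [13] is to minimize

$$\int_\Omega\phi(\xi,w(T,\xi))\,d\xi+\int_0^T\!\!\int_\Omega\psi(t,\xi,w)\,d\xi\,dt+\int_\Sigma\chi(t,\xi,w,u)\,dS_\xi\,dt \tag{1.1}$$

subject to

$$w_t=\Delta w-w\ \text{ in }(0,T)\times\Omega,\qquad \partial_n w=b(t,\xi,w,u)\ \text{ on }\Sigma,\qquad w(0)=w_o, \tag{1.2}$$

$$u\in U^{ad}=\{u\in L_\infty(\Sigma):u_1\le u\le u_2\}, \tag{1.3}$$

$$(\Phi_i,w(t))_\Omega\le c_i(t),\qquad t\in[0,T],\quad i=1,\dots,k. \tag{1.4}$$

Here $\Omega\subset\mathbb R^n$, $n\ge2$, is a bounded domain with smooth boundary $\Gamma$, and $\Sigma=(0,T)\times\Gamma$. Fix $p>n+1$ and $n/p<\sigma<1+1/p$. The functions $u_1<u_2$ and $c_i$ are continuous on $\bar\Sigma$ and $[0,T]$, respectively. Further, $\Phi_i\in W_p^\sigma(\Omega)$ and $w_o\in W_p^\sigma(\Omega)\cap H^{3/2}(\Omega)$.

The functions $\phi,\psi,\chi,b$ are measurable in $(t,\xi)$ and of class $C^2$ in $(w,u)$. On bounded sets of $(w,u)$, their derivatives of order at most two are bounded and uniformly continuous, uniformly in $(t,\xi)$. As in [13, Section 2], they are truncated outside a rectangle containing the values of all admissible controls and their states. Thus they are bounded and globally Lipschitz in $(w,u)$.

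*Notation.* We put $U_q=L_q(\Sigma)$, with norm $\|\cdot\|_q$, and $X_\infty=C(\bar\Sigma)$. The norm of a pair is the larger of the two norms. The norms of $H^s(\Omega)$ and $C([0,T],\mathbb R^k)$ are $\|\cdot\|_{s,\Omega}$ and $\|\cdot\|_C$. The $L_2$ products are $(\cdot,\cdot)_\Omega$ and $(\cdot,\cdot)_\Gamma$, and $\tau$ is the trace operator. Inequalities in $C([0,T],\mathbb R^k)$ hold in every component at every time. The letter $c$ denotes generic constants.

## 2 Operator form of the control problem

Let $A=-\Delta+I$ with Neumann boundary condition, and let $S(t)=e^{-tA}$. Let $N$ map Neumann data to the solution of $-\Delta w+w=0$. The linear parabolic problem with boundary flux $\zeta$ has the weak solution $d+L\zeta$, where

$$d(t)=S(t)w_o,\qquad (L\zeta)(t)=\int_0^tAS(t-s)N\zeta(s)\,ds .$$

We take the following facts from linear theory (AMANN [2]). The function $d$ is continuous on $[0,T]\times\bar\Omega$ and bounded in $H^s(\Omega)$ for $s<3/2$. For $1<q<\infty$ and $0<s<s'<1+1/q$,

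$$\|AS(t)N\|_{L_q(\Gamma)\to W_q^s(\Omega)}\le c\,t^{-1+(s'-s)/2}. \tag{2.1}$$

By Hölder's inequality, $L$ is therefore bounded as a map

$$U_p\to C([0,T]\times\bar\Omega),\qquad U_2\to C([0,T],L_2(\Omega)),\qquad U_\infty\to C([0,T],H^s(\Omega))\quad(s<3/2). \tag{2.2}$$

Put $K=\tau L$. For $v=(x,u)$ let $B(v)=b(\cdot,\cdot,x,u)$ and $w=d+LB(v)$. Let $f(v)$ be the expression (1.1), with $x$ in place of $w$ in the boundary integral, and let $g^i(v)(t)=(\Phi_i,w(t))_\Omega-c_i(t)$. The state equation becomes

$$x=\tau d+KB(x,u). \tag{2.3}$$

Its solution, provided by Lemma 1, is denoted by $x(u)$. With $v(u)=(x(u),u)$, $J(u)=f(v(u))$ and $G(u)=g(v(u))$, the control problem reads

$$(P)\qquad J(u)=\min!,\qquad u\in U^{ad},\quad G(u)\le0 .$$

We fix a feasible $u^o$ and write $v^o=(x^o,u^o)=v(u^o)$. The derivative $B'=(B_x,B_u)$ of $B$ at $v^o$ consists of multiplications by bounded functions.

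**Lemma 1** *For each $u\in U_\infty$, equation (2.3) has a unique solution in $X_\infty$, and*

$$\|v(u)-v^o\|_2+|J(u)-J(u^o)|\le c\|u-u^o\|_2,\qquad \|x(u)-x^o\|_\infty\le c\|u-u^o\|_p .$$

*The operator $I-KB_x$ has a bounded inverse in $U_2$ and in $U_p$.*

**Proof:** Let $q\in\{2,p\}$, and let $c_b>0$ be a Lipschitz constant of $b$. By (2.1) with $s=1$, the kernel of $K$ has norm at most $ct^{-\kappa}$ in $L_q(\Gamma)$, with $\kappa<1$. Following BIELECKI [4], give $U_q$ the equivalent norm $\|e^{-\beta t}\zeta\|_q$. For large $\beta$, Young's convolution inequality gives

$$\|K\|\le c\int_0^Tt^{-\kappa}e^{-\beta t}dt\le\frac1{2c_b}.$$

Hence $KB_x$ and $KB(\cdot,u)$ are contractions with constant $1/2$. This gives the inverse, the solution, and $\|x(u)-x^o\|_q\le c\|u-u^o\|_q$. Consequently $\|B(v(u))-B(v^o)\|_q\le c\|u-u^o\|_q$. The remaining assertions follow from (2.2) and the Lipschitz continuity of $\phi,\psi,\chi$. $\Box$

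## 3 Necessary and sufficient optimality conditions

The linearizations of $v(u)-v^o$ and $G(u)$ are

$$e(u)=\big((I-KB_x)^{-1}KB_u(u-u^o),\ u-u^o\big),\qquad \hat G^i(u)=G^i(u^o)+(\Phi_i,LB'e(u))_\Omega .$$

Both are affine in $u$, and

$$\|u-u^o\|_2\le\|e(u)\|_2\le c\|u-u^o\|_2. \tag{3.1}$$

**Definition:** The pair $v^o$ is *regular* if $\hat G(\bar u)\le-\gamma$ for some $\bar u\in U^{ad}$ and $\gamma>0$.

For $y\in U_\infty$ and nondecreasing functions $l_1,\dots,l_k$ on $[0,T]$, write $\langle g,l\rangle=\sum_i\int_0^Tg^i\,dl_i$. The *Lagrange function* is

$$\mathcal L(v)=f(v)+\int_\Sigma y\,\big(x-\tau d-KB(v)\big)+\langle g(v),l\rangle .$$

Derivatives are taken in $X_\infty\times U_\infty$, and we put $Q(z)=\mathcal L''(v^o)[z,z]$.

**Definition:** The pair $v^o$ satisfies the *sufficient second order condition* if there are such multipliers $y,l$ and a number $\delta>0$ with

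$$\mathcal L_x(v^o)=0,\qquad \mathcal L_u(v^o)(u-u^o)\ge0\quad(u\in U^{ad}),\qquad \langle G(u^o),l\rangle=0, \tag{3.2}$$

$$Q(e(u))\ge\delta\|e(u)\|_2^2\qquad\text{for all }u\in U^{ad}\text{ with }\hat G(u)\le0. \tag{3.3}$$

The relations (3.2) are the first order necessary conditions, which the second order condition of [13] presupposes. The directions in (3.3) belong to the linearizing cone of [13], so (3.3) follows from condition (3.7) there.

## 4 The Ritz–Galerkin approximation

Let $V_h\subset H^1(\Omega)$ be finite-dimensional spaces whose $L_2$-projectors $P_h$ satisfy

$$\|w-P_hw\|_{1,\Omega}\le ch^{s-1}\|w\|_{s,\Omega},\qquad 1\le s\le2. \tag{4.1}$$

Write $a(w,\omega)=(\nabla w,\nabla\omega)_\Omega+(w,\omega)_\Omega$. The discrete state $w_h:[0,T]\to V_h$ of a control $u$ solves

$$(w_h',\omega)_\Omega+a(w_h,\omega)=(B(\tau w_h,u),\omega)_\Gamma\quad(\omega\in V_h),\qquad w_h(0)=P_hw_o. \tag{4.2}$$

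This is a globally Lipschitz system of ordinary differential equations, so it is uniquely solvable. Put $v_h(u)=(\tau w_h,u)$, and define $J_h,G_h$ like $J,G$, with $w_h$ in place of $w$.

Fix $\bar p\in\{p,\infty\}$. In [13], $\bar p=p$ if $b$ is affine in $u$, and $\bar p=\infty$ otherwise. Given sets $U_h^{ad}\subset U_\infty$ and $\varepsilon>0$, the *approximate control problem* is

$$(P_h^\varepsilon)\qquad J_h(u)=\min!,\qquad u\in U_h^{ad},\quad G_h(u)\le0,\quad\|u-u^o\|_{\bar p}\le\varepsilon .$$

## 5 Strong convergence of the approximate controls

Let $\alpha(h)>0$ tend to zero as $h\downarrow0$. We call $u\in U^{ad}$ and $u'\in U_h^{ad}$ *neighbours* if $\|u-u'\|_{\bar p}\le\alpha(h)$.

**Assumptions:**

**(A1)** The set $U_h^{ad}$ is convex. Each of its elements has a neighbour in $U^{ad}$, and $u^o,\bar u$ have neighbours in $U_h^{ad}$.

**(A2)** All neighbours $u,u'$ satisfy
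$$\|v(u)-v_h(u')\|_2+|J(u)-J_h(u')|+\|G(u)-G_h(u')\|_C\le c\,\alpha(h).$$

**(A3)** We have $|\mathcal L''(v^o)[z_1,z_2]|\le c\|z_1\|_2\|z_2\|_2$. As $u\in U^{ad}$ tends to $u^o$ in $U_{\bar p}$, the increment $z=v(u)-v^o$ satisfies
$$\|B(v^o+z)-B(v^o)-B'z\|_2=o(\|z\|_2),$$
$$\mathcal L(v^o+z)=\mathcal L(v^o)+\mathcal L'(v^o)z+\tfrac12Q(z)+o(\|z\|_2^2).$$

Apart from convexity, these follow from the hypotheses (i)–(vi) of [13, Section 5], with $\alpha=a_U+a_K+a_f+a_g$ the sum of the four error bounds used there. Indeed, (i) and (ii) give the neighbours, (iv) and (v) give (A2), and (iii) and (vi) give (A3) in view of Lemma 1.

Convexity is not listed in [13]. It is used in the proof of Lemma 1 there, to pass from approximations of $u^o$ and $\bar u$ to approximations of the segment between them. Section 6 shows that the theorem is false if it is simply omitted.

We first rewrite the Taylor expansions in terms of the control.

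**Lemma 2** *Assume (3.2) and (A3). For each $\theta\in(0,1)$ there is $\varepsilon_\theta\in(0,1]$ such that all $u\in U^{ad}$ with $\|u-u^o\|_{\bar p}\le2\varepsilon_\theta$ satisfy*

$$\|G(u)-\hat G(u)\|_C\le\theta^2\|u-u^o\|_2, \tag{5.1}$$

$$\tfrac12Q(e(u))\le J(u)-J(u^o)+\langle G(u),l\rangle+\theta\|u-u^o\|_2^2. \tag{5.2}$$

**Proof:** Let $u\to u^o$ in $U_{\bar p}$. Put $\rho=\|u-u^o\|_2$, $z=v(u)-v^o$ and $r=B(v(u))-B(v^o)-B'z$. By Lemma 1 and (A3), $\|z\|_2\le c\rho$ and $\|r\|_2=o(\rho)$. Subtracting the linearizations from the exact equations gives

$$z-e(u)=\big((I-KB_x)^{-1}Kr,\ 0\big),\qquad G^i(u)-\hat G^i(u)=\big(\Phi_i,\,L[r+B'(z-e(u))]\big)_\Omega .$$

Thus $\|z-e(u)\|_2=o(\rho)$, and (2.2) yields (5.1). Also $Q(z)=Q(e(u))+o(\rho^2)$. By (3.2) and (A3),

$$J(u)+\langle G(u),l\rangle-J(u^o)=\mathcal L(v(u))-\mathcal L(v^o)\ge\tfrac12Q(z)+o(\rho^2),$$

which proves (5.2). $\Box$

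**Theorem 1** *Let the feasible pair $(x^o,u^o)$ be regular and satisfy the sufficient second order condition. Assume (A1)–(A3). Then there are $\varepsilon_0,C>0$ with the following property. If $\alpha(h)\le\varepsilon\le\varepsilon_0$ and $u_h$ is a global solution of $(P_h^\varepsilon)$, with $(x_h,u_h)=v_h(u_h)$, then*

$$\|(x_h-x^o,\,u_h-u^o)\|_2^2\le C\,\alpha(h). \tag{5.3}$$

**Proof:** We shall choose $\theta\in(0,1)$ small, and then $\varepsilon_0\le\varepsilon_\theta$ small. The constants $c$ do not depend on $\theta,\varepsilon,h$. Write $\alpha=\alpha(h)$.

Let $u\in U^{ad}$ be a neighbour of $u_h$, and put $\rho=\|u-u^o\|_2$. Then

$$\|u-u^o\|_{\bar p}\le2\varepsilon,\qquad \rho\le c\varepsilon,\qquad G(u)\le c\alpha. \tag{5.4}$$

By (A2) and Lemma 1, $\|v_h(u_h)-v^o\|_2\le c(\alpha+\rho)$. It therefore suffices to prove $\theta^3\rho^2\le\alpha$. Suppose instead that

$$\alpha<\theta^3\rho^2. \tag{5.5}$$

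*The test control.* Put

$$\lambda=\theta\rho,\qquad \tilde u=(1-\lambda-\lambda^2)u^o+\lambda u+\lambda^2\bar u .$$

For small $\varepsilon_0$ this is a convex combination, so $\tilde u\in U^{ad}$. By (A1), the same combination of neighbours of $u^o,u,\bar u$ is a neighbour $\tilde u_h\in U_h^{ad}$ of $\tilde u$. Again for small $\varepsilon_0$,

$$\|\tilde u-u^o\|_2\le c\theta\rho^2,\qquad \|\tilde u-u^o\|_{\bar p}+\alpha\le c\varepsilon^2\le\varepsilon. \tag{5.6}$$

So Lemma 2 applies to $u$ and $\tilde u$, and $\|\tilde u_h-u^o\|_{\bar p}\le\varepsilon$.

*Feasibility.* By (5.1), (5.4) and (5.5), $\hat G(u)\le c\alpha+\theta^2\rho\le c\theta\lambda$. Since $\hat G$ is affine, $\hat G(u^o)\le0$ and $\theta^3\rho^2=\theta\lambda^2$, we obtain

$$\begin{aligned}
\hat G(\tilde u)&\le\lambda\hat G(u)-\gamma\lambda^2\le(c\theta-\gamma)\lambda^2,\\
G_h(\tilde u_h)&\le\hat G(\tilde u)+\theta^2\|\tilde u-u^o\|_2+c\alpha\le(c\theta-\gamma)\lambda^2 .
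\end{aligned} \tag{5.7}$$

For small $\theta$ both bounds are negative. Hence (3.3) applies to $\tilde u$, and $\tilde u_h$ is feasible for $(P_h^\varepsilon)$.

*Comparison.* The direction $\tilde e=e(\tilde u)/\lambda=e(u)+\lambda e(\bar u)$ satisfies $\|\tilde e-e(u)\|_2\le c\theta\rho$. Write $X\preceq Y$ for $X\le Y+c\theta\rho^2$. By (5.5), this relation absorbs errors of size $c\alpha$. Then

$$\begin{aligned}
\tfrac\delta2\rho^2&\preceq\tfrac\delta2\|\tilde e\|_2^2\le\tfrac12Q(\tilde e)\preceq\tfrac12Q(e(u)) &&\text{by (3.1), (3.3), (A3)}\\
&\preceq J(u)-J(u^o) &&\text{by (5.2), (5.4)}\\
&\preceq J_h(u_h)-J(u^o)\le J_h(\tilde u_h)-J(u^o) &&\text{by (A2), optimality of }u_h\\
&\preceq J(\tilde u)-J(u^o)\preceq0 &&\text{by (A2), Lemma 1, (5.6).}
\end{aligned}$$

As $\rho>0$, this says $\delta\le c\theta$, which is false for small $\theta$. $\Box$

Since $\alpha(h)\le\varepsilon$ for all small $h$, Theorem 1 contains [13, Theorem 3]. The constant $C$ does not depend on $\varepsilon$.

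**Remark 1** The argument of [13] extends to abstract pairs of problems satisfying (i)–(vi), and needs neighbours only along the segment $[u^o,\bar u]$. To cover this situation, keep $\tilde e$ and let $\tilde u_h$ be a neighbour of $u^o+\lambda^2(\bar u-u^o)$. The final bounds in (5.6) and (5.7) hold for this control too. Moreover, (iv) and (v) give $J_h(\tilde u_h)-J(u^o)\le c(\alpha+\lambda^2)$, so the bound on $J$ in Lemma 1 is not needed.

From Section 2 we then use only properties that [13] also uses: the $L_2$-bounds for $B'$, $K$, $L$ and $(I-KB_x)^{-1}$, and the continuity of $u\mapsto x(u)$. The local bound $\|z\|_2\le c\rho$ follows from $\|z-e(u)\|_2=o(\|z\|_2)$.

Lemmas 3 and 4 below yield the rate of [13, Remark 3].

**Corollary 1** *Let the feasible pair $(x^o,u^o)$ be regular and satisfy the sufficient second order condition. Let (A1) hold with $\alpha(h)=ch^{1/2-\mu}$, $0<\mu<1/2$. If $\bar p=p$, assume also condition (S) of Section 6. Then, for small fixed $\varepsilon$ and all small $h$, the global solutions of $(P_h^\varepsilon)$ satisfy*

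$$\|(x_h-x^o,\,u_h-u^o)\|_2\le c\,h^{1/4-\mu/2}.$$

## 6 Discussion of the assumptions (A1)–(A3)

This section is not used in the proof of Theorem 1. It shows when the model problem meets the assumptions.

**(A1)** This is a condition on the choice of $U_h^{ad}$. It holds trivially for $U_h^{ad}=U^{ad}$.

To see that convexity cannot be dropped, let $|\Sigma|=1$, $1\in V_h$, $k=1$ and

$$\phi=\psi=w_o=0,\quad \chi=u^2,\quad b=u,\quad u_2=-u_1=1,\quad\Phi_1=-1,\quad c_1(t)=T-t.$$

For constant $u\in[-1,1]$, all of $G(u)$, $\hat G(u)$ and $G_h(u)$ equal $-|\Gamma|(1-e^{-t})u-(T-t)$. Thus $u^o=0$ is regular with $\bar u=1$, and it satisfies the second order condition with $y=0$, $l=0$.

Take $\alpha=h^{1/4}<1$, and let $U_h^{ad}$ consist of the constants in $\{-\alpha\}\cup[\alpha^{1/4},1]$. All assumptions except convexity hold, by the two lemmas below. The control $-\alpha$ is infeasible. For small $h$ we therefore get $u_h=\alpha^{1/4}$ and $\|u_h-u^o\|_2^2=\sqrt\alpha$, so (5.3) fails.

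**(A2)** An energy estimate suffices here, and no inverse inequality is required. For the method see DOUGLAS and DUPONT [7], and for the use of the $L_2$-projector see CHRYSAFINOS and HOU [6].

**Lemma 3** *Let $w$ be the exact state of $u\in U_\infty$, and let $w_h$ be the discrete state of $u'\in U_\infty$. For $0<\mu<1/2$,*

$$\max_t\|w(t)-w_h(t)\|_{0,\Omega}+\|\tau w-\tau w_h\|_2\le c\,\big(h^{1/2-\mu}+\|u-u'\|_2\big).$$

*Consequently (A2) holds whenever $h^{1/2-\mu}\le c\,\alpha(h)$.*

**Proof:** Put $\eta=w-P_hw$ and $\omega=w_h-P_hw$, so that $\omega(0)=0$. Since $b$ is bounded, (2.2) and (4.1) give $\|\eta(t)\|_{1,\Omega}\le ch^{1/2-\mu}$, uniformly in $t$ and $u$.

Subtract the weak form of (1.2) from (4.2) and test with $\omega$. The time derivative of $\eta$ drops out because $\eta(t)\perp V_h$. Hence

$$\tfrac12\tfrac d{dt}\|\omega\|_{0,\Omega}^2+\|\omega\|_{1,\Omega}^2\le a(\eta,\omega)+c_b\big(|\omega|+|\eta|+|u-u'|,\,|\omega|\big)_\Gamma .$$

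By the trace inequality $\|\tau\omega\|_{L_2(\Gamma)}^2\le c\|\omega\|_{0,\Omega}\|\omega\|_{1,\Omega}$ and Young's inequality, the right side is at most

$$\tfrac12\|\omega\|_{1,\Omega}^2+c\big(\|\omega\|_{0,\Omega}^2+\|\eta\|_{1,\Omega}^2+\|u-u'\|_{L_2(\Gamma)}^2\big).$$

Gronwall's lemma bounds $\omega$ in $C([0,T],L_2(\Omega))\cap L_2((0,T),H^1(\Omega))$ by $c(h^{1/2-\mu}+\|u-u'\|_2)$. The estimate follows from $w-w_h=\eta-\omega$. It implies (A2) because $\phi,\psi,\chi$ are Lipschitz and $\Phi_i\in L_2(\Omega)$. $\Box$

**(A3)** For $\bar p=p$ we use the structural condition of [13, Section 6], understood before truncation:

**(S)** The function $b$ is affine in $u$. The function $\chi$ is the sum of a function affine in $u$ and a quadratic form in $(w,u)$ with coefficients in $U_\infty$.

The next fact is quoted in [13] from [9]. We include a proof.

**Lemma 4** *Assumption (A3) holds if $\bar p=\infty$, and also if $\bar p=p$ and (S) is satisfied.*

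**Proof:** Let $z=(z_x,z_u)$ be as in (A3). By Lemma 1, $z_x\to0$ uniformly. We claim that, uniformly on $\Sigma$, the first order Taylor remainder of $b$ is $o(1)|z|$ and the second order remainders of $b$ and $\chi$ are $o(1)|z|^2$.

For $\bar p=\infty$ this follows from the uniform continuity of the derivatives. Under (S) we have $b_{uu}=0$, so the first remainder is $O(|z_x||z|)$. Along the segment from $v^o$ to $v^o+z$, the Hessians of $b$ and $\chi$ change by $o(1)$, apart from a term $O(|z_u|)$ in the $ww$ entry. That term contributes $O(|z_u|z_x^2)=o(1)|z|^2$. This proves the claim, and with it the assertion on $B$.

Next we show that

$$\max_t\|(L\zeta)(t)\|_{L_1(\Omega)}+\|K\zeta\|_1\le c\|\zeta\|_1\qquad(\zeta\in U_\infty). \tag{6.1}$$

By the maximum principle, $|L\zeta|\le W:=L|\zeta|$, and the smooth function $\omega=N1$ is positive on $\bar\Omega$. Since $a(W,\omega)=\int_\Gamma W$, testing with $\omega$ gives

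$$(W(t),\omega)_\Omega+\int_0^t\!\!\int_\Gamma W=\int_0^t(|\zeta|,\omega)_\Gamma ,$$

and (6.1) follows.

Now write $\mathcal L(v)=\Psi(B(v))+\int_\Sigma(\chi(v)+xy)$, where, with $w=d+L\zeta$,

$$\Psi(\zeta)=\int_\Omega\phi(w(T))+\int_0^T\!\!\int_\Omega\psi(w)-\int_\Sigma y\,\tau w+\sum_i\int_0^T\big((\Phi_i,w)_\Omega-c_i\big)\,dl_i .$$

Take the derivatives of $\Psi$ at $B(v^o)$. Since $\phi_w,\psi_w,y,\Phi_i$ are bounded, (6.1) gives $|\Psi'\zeta|\le c\|\zeta\|_1$. By (2.2), $\Psi''$ is bounded on $U_2\times U_2$, and the second order remainder of $\Psi$ is $o(\|\zeta\|_2^2)$ as $\|\zeta\|_p\to0$. Therefore

$$\mathcal L''(v^o)[z_1,z_2]=\Psi''[B'z_1,B'z_2]+\Psi'B''[z_1,z_2]+\int_\Sigma\chi''[z_1,z_2]$$

is bounded by $c\|z_1\|_2\|z_2\|_2$.

Finally take $\zeta=B(v^o+z)-B(v^o)$. Then $\|\zeta\|_p\to0$ and $\|\zeta\|_2\le c\|z\|_2$. By the claim,

$$\Psi'\zeta=\Psi'B'z+\tfrac12\Psi'B''[z,z]+o(\|z\|_2^2),\qquad \Psi''[\zeta,\zeta]=\Psi''[B'z,B'z]+o(\|z\|_2^2).$$

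Adding the expansion of $\int_\Sigma(\chi+xy)$ gives the expansion of $\mathcal L$ in (A3). $\Box$
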